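# Learning Equilibria in Aligned Stackelberg Mean Field Games: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the gradient alignment condition of Zeng et al. (2025) can deliver in Stackelberg mean field games (SMFGs). Under this condition, their actor-critic method drives the leader's squared softmax gradient to zero at rate $\widetilde O(k^{-1/2})$. We ask whether the guarantee can be upgraded to an equilibrium, in which the leader has no incentive to deviate once the followers have responded. The answer depends on one number, $N=\eta_1\eta_2/(\eta_1\eta_2-1)$, where $\eta_1,\eta_2$ are the alignment constants.

Suppose the leader has $d$ states and two actions. If $d<N$, independent learning finds an $\epsilon$-equilibrium from $\widetilde O(\epsilon^{-4})$ samples, so the upgrade costs nothing in the rate. If $d>N+2$, every randomized algorithm needs $\Omega(\epsilon^{-(d-N-2)/2})$ queries, even when queries reveal the model without noise. Exhaustive search needs $\widetilde O(\epsilon^{-d/2})$ such queries without any alignment. We also prove that an aligned game can give the leader a first-mover advantage if and only if $d>N+2$.

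## 1 Introduction

In an SMFG, a leader commits to a policy and a large population settles into an equilibrium in response. Zeng et al. [1] gave the first finite-sample analysis of this model. Their leader learns independently, following its policy gradient as if the mean field were fixed. Their alignment assumption keeps this partial gradient at an acute angle to the gradient of the Stackelberg objective.

Their guarantee is a small softmax gradient, which every nearly deterministic policy also has. One would like to certify small *exploitability*, meaning that the announced policy is almost a best response to the population it induces. For a regulator, this says that the commitment is credible.

Alignment seems to supply this. A small full gradient forces a small partial gradient. The partial gradient belongs to an ordinary Markov decision process (MDP), where a log barrier turns stationarity into near-optimality [2]. We show that this plan works up to an explicit threshold, and that no algorithm can replace it much beyond that threshold.

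### 1.1 Main Contributions

For a leader with $d$ states and two actions, we establish the following.

| Regime | Learning an $\epsilon$-equilibrium | First-mover advantage |
|---|---|---|
| $d<N$ | $\widetilde O(\epsilon^{-4})$ samples | impossible |
| $N\le d\le N+2$ | not determined | impossible |
| $d>N+2$ | $\Omega(\epsilon^{-(d-N-2)/2})$ exact queries | possible |

The threshold is low even for well-aligned games: $\eta_1=\eta_2=1.1$ gives $N\approx5.8$. In the hard games, the followers' problem has a closed-form solution and an optimal commitment is known in advance. Only finding a credible commitment is difficult.

### 1.2 Related Literature on Equilibrium Learning

(i) *Mean field games.* Cui et al. [3] bound exploitability in finite-horizon major-minor games under separability and monotonicity conditions. Alignment was introduced in [1] to relax such decoupling. We determine how far the relaxation retains an exploitability guarantee in the stationary model of [1].

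(ii) *Performative prediction.* Our equilibria and Stackelberg optima correspond to performatively stable and optimal points [4]. Anagnostides et al. [5] prove hardness of stability, with a phase transition in a contraction parameter. Their reductions do not impose alignment. Farina and Perdomo [6] ask for conditions under which the two concepts coincide, and Theorem 3 settles the corresponding existence question for alignment.

(iii) *Fixed points.* We reduce from the lower bound of Chen and Teng [7], which extends [8]. A potential that is promised but not supplied does not make path following easy [9]. Here the potential is the leader's objective, which is bounded, smooth and can be evaluated.

## 2 Stackelberg Mean Field Game: Formulation

We use the model of [1]. The state space is $\mathcal S=\mathcal S_l\times\mathcal S_f$. The followers and the leader have action sets $\mathcal A$ and $\mathcal B$. All these sets are finite, and we write $d=|\mathcal S_l|$ and $B=|\mathcal B|\ge2$. The kernel $\mathcal P^\mu(s'\mid s,a,b)$ and the rewards $r_f,r_l\in[0,1]$ depend on a mean field $\mu\in\Delta_{\mathcal S}$. The discount is $\gamma$ and the initial law is $\rho$.

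**Followers' Interaction.** Given the leader's policy $\phi$ and a mean field $\mu$, the policy $\pi^\star(\phi,\mu):\mathcal S\to\Delta_{\mathcal A}$ maximizes discounted reward with entropy weight $\tau>0$. Let $\nu^{\pi,\phi,\mu}$ be the stationary law of the state. The induced mean field $\mu^\star(\phi)$ is the fixed point of $\mu\mapsto\nu^{\pi^\star(\phi,\mu),\phi,\mu}$.

**Leader's Interaction and Game Objective.** The leader's policy is $\phi:\mathcal S_l\to\Delta_{\mathcal B}$. Its reward and the law of its next state depend only on $(s_l,b,\mu)$. Its discounted return is $J_l(\phi,\mu)$. Define the objective and the exploitability by
$$\Phi(\phi)=J_l(\phi,\mu^\star(\phi)),\qquad \mathcal E(\phi)=\max_{\phi'}J_l(\phi',\mu^\star(\phi))-\Phi(\phi).$$
We call $\phi$ an *$\epsilon$-equilibrium* if $\mathcal E(\phi)\le\epsilon$, and an *equilibrium* if $\mathcal E(\phi)=0$. The leader has a *first-mover advantage* if no equilibrium maximizes $\Phi$.

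**Access to the Game.** A *sample* at a chosen $(\mu,s,a,b)$ returns both rewards and one next state. An *evaluation* at $\mu$ returns the entire kernel and both reward tables. Our algorithm uses samples. Our lower bound allows evaluations, so it also covers the sampling schemes of [1].

## 3 Algorithm

Let $\phi_\omega$ be the tabular softmax policy. The full and partial gradients are
$$G(\omega)=\nabla_\omega\Phi(\phi_\omega),\qquad g(\omega)=\nabla_\omega J_l(\phi_\omega,\mu)\big|_{\mu=\mu^\star(\phi_\omega)}.$$
Following [2], let $R(\omega)=\sum_{s,b}\log\phi_\omega(b\mid s)$. Its gradient $q$ has entries $q(s,b)=1-B\phi_\omega(b\mid s)$.

Adding $\lambda q$ to both gradients can destroy their alignment, so we do not try to make $g+\lambda q$ vanish. We stop once it is small relative to $g$. With $\kappa=N^{-1/2}$, put
$$T(g)=\|g+\lambda q\|-\kappa\|g\|.$$

**Algorithm 1** (Independent learning with a relative stopping rule). The parameters are $\lambda,\upsilon,\zeta>0$. Start at $\omega=0$ and repeat:

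1. Compute an estimate $\hat g$ with $\|\hat g-g(\omega)\|\le\upsilon$, using Lemma 2.
2. If $T(\hat g)\le8\upsilon$, return $\phi_\omega$.
3. Otherwise move $\omega$ a distance $\zeta$ in the direction of $\hat g+\lambda q$.

## 4 Complexity Analysis

The assumptions are those of [1]. We omit the part of their Assumption 3 that concerns the iterates of their algorithm.

**Assumption 1.** The kernel and rewards are Lipschitz in $\mu$ and have Lipschitz gradients in $\mu$, with constants $L_P$ and $L_r$.

**Assumption 2.** The maps $\pi^\star$, $\mu^\star$ and $\nabla\mu^\star$ are $L$-Lipschitz.

**Assumption 3.** $\rho(s)\ge\rho_{\min}>0$ for all $s$.

**Assumption 4.** For every $\phi$, the map $\mu\mapsto\nu^{\pi^\star(\phi,\mu),\phi,\mu}$ is a $\delta$-contraction, where $\delta<1$.

**Assumption 5.** For all $\pi,\phi,\mu$, the state chain is irreducible and aperiodic. After $t$ steps it is within total variation distance $C_0C_1^t$ of stationarity, where $C_1<1$.

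**Assumption 6** (Gradient alignment). For all $\omega$,
$$\eta_1\langle G,g\rangle\ge\|G\|^2,\qquad \eta_2\langle G,g\rangle\ge\|g\|^2.\tag{1}$$

Unless both gradients vanish identically, (1) forces $\eta_1\eta_2\ge1$. We allow any such positive pair, so $N\in(1,\infty]$. The sine of the angle between $G$ and $g$ is at most $\kappa$.

### 4.1 Upper and Lower Bounds

Below, $\mathrm{poly}$ denotes a polynomial in $|\mathcal S|,|\mathcal A|,B,L_P,L_r,L,C_0,\tau$ and the reciprocals of $\tau,\eta_1,\rho_{\min},1-\gamma,1-\delta,1-C_1$.

**Theorem 1.** *Suppose Assumptions 1–6 hold and $\alpha:=1-(B-1)\sqrt{d/N}>0$. Let $\epsilon,p\in(0,1)$. With suitable parameters and probability at least $1-p$, Algorithm 1 returns an $\epsilon$-equilibrium after $\widetilde O(\mathrm{poly}\cdot\alpha^{-12}\epsilon^{-4})$ samples. The output also satisfies $\|G\|\le\eta_1\epsilon$.*

Thus the squared exploitability after $k$ samples is $\widetilde O(k^{-1/2})$, the rate that [1] obtains for $\|G\|^2$.

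**Theorem 2.** *Fix $\gamma,\tau,\eta_1,\eta_2$ and $d>N+2$. For every small $\epsilon$ there is a family of games with $d$ leader states and $|\mathcal A|=B=2$ such that:*

1. *Assumptions 1–6 hold with the given $\eta_1,\eta_2$ and with all other constants independent of $\epsilon$.*
2. *Any randomized algorithm that finds an $\epsilon$-equilibrium of each game with probability at least $1/2$ needs $\Omega\big(\epsilon^{-(d-\lfloor N\rfloor-2)/2}\big)$ evaluations in the worst case.*

*Conversely, for $B=2$, $\widetilde O(\epsilon^{-d/2})$ evaluations suffice under Assumptions 1–5 alone.*

Alignment therefore lowers the exponent of exhaustive search by at most $N/2+1$. The transition is sharp in the ratio $d/N$. For any fixed $c>0$, two-action games with $d\le(1-c)N$ have polynomial sample complexity. Games with $d=\lceil(1+c)N\rceil$ admit no bound $C\epsilon^{-r}$ with a universal exponent $r$, however $C$ depends on the other parameters.

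### 4.2 First-Mover Advantage

**Theorem 3.** *Let $B=2$.*

1. *If $d\le N+2$, then in every game satisfying Assumptions 1–6, some maximizer of $\Phi$ is an equilibrium.*
2. *If $d>N+2$, then for every $c>0$ there is such a game whose unique equilibrium $\phi^e$ satisfies $\Phi(\phi^e)-\min\Phi<c\,(\max\Phi-\min\Phi)$.*

**Remark 1.** In all our examples the kernel ignores the leader's action, and the leader affects the followers only through their rewards. Holding the mean field fixed is then the same as holding the followers' policy fixed, so the equilibria are Nash equilibria in the usual sense.

**Remark 2.** Barely reversing one of $n$ equal coordinates of a vector turns it by about $\arcsin(n^{-1/2})$. When $n>N$, alignment thus lets one of $n$ harmful actions look attractive to the independent learner. The difficulty is that (1) must hold at every policy, including those that use only this action.

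We make the cost of the attractive action fall steeply along a direction in the remaining policy coordinates. The resulting large gradient hides the reversed sign. It can be cancelled only by putting enough weight on the other harmful actions, and that weight hides the sign too. A cost cannot fall forever, so the actions take turns, as in a ratchet: one log-cost falls at rate $n-1$ while the others rise at rate $1$. We spread this oscillation along an arbitrary direction field using the corrugation idea of Nash and Gromov [10].

## 5 Conclusion & Discussions

Alignment supports efficient equilibrium learning while $d<N$, and it saves only a bounded number of dimensions as $d$ grows. It permits a first-mover advantage exactly when $d>N+2$.

Several questions remain. We do not determine the sample complexity for $N\le d\le N+2$, and the two exponents in Theorem 2 differ by up to $N/2+1$. Sharpness is proved only for two actions. Unlike the method of [1], Algorithm 1 has an inner estimation loop.

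# Appendix

## A Notation and Frequently Used Facts

Let $A(s,b)$ be the advantage function of $\phi$ in the leader's MDP at $\mu^\star(\phi)$, and let $d_\rho$ be its discounted occupancy measure. The policy gradient and performance difference formulas [2] give
$$g(s,b)=\frac{d_\rho(s)}{1-\gamma}\phi(b\mid s)A(s,b),\qquad \frac{d_\rho(s)}{1-\gamma}\ge\rho_{\min},\qquad \mathcal E\le\frac{\max A}{1-\gamma}.\tag{2}$$

**Lemma 1.** *Condition (1) implies $\|G-\eta_1g\|\le\kappa\eta_1\|g\|$ and $\|g-\eta_2G\|\le\kappa\eta_2\|G\|$. It also implies $\|G\|\le\eta_1\|g\|$ and $\|g\|\le\eta_2\|G\|$.*

**Lemma 2.** *Under Assumptions 1–5, $g$ is $\mathrm{poly}$-Lipschitz in $\omega$. For any $\phi$, both $g$ and $A$ can be estimated within $\upsilon$, with probability $1-p$, from $\widetilde O(\mathrm{poly}\cdot\upsilon^{-2}\log(1/p))$ samples. Alternatively, $O(\log(1/\upsilon))$ evaluations suffice.*

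**Two actions.** For $\mathcal B=\{0,1\}$, identify $\phi$ with $z\in[0,1]^d$, where $z_s=\phi(1\mid s)$. Put
$$p_s=z_s(1-z_s),\qquad f(z)=\Phi(z),\qquad H(z)=\nabla_zJ_l(z,\mu)\big|_{\mu=\mu^\star(z)}.$$
The derivatives in the two logits of a state are opposite. Hence Assumption 6 is equivalent to (1) for the vectors
$$G_s=p_s\,\partial_sf,\qquad g_s=p_sH_s,$$
and by continuity it holds on the closed cube. We then call the pair $(f,H)$ *aligned*. Multiplying both by the same positive constant preserves alignment.

Each $H_s$ is a positive multiple of $A(s,1)-A(s,0)$. So $z$ is an equilibrium exactly when
$$H_s\le0\ \text{ whenever } z_s<1,\qquad H_s\ge0\ \text{ whenever } z_s>0.\tag{3}$$
An equilibrium exists, by Brouwer's theorem applied to the projection of $z+H(z)$ onto the cube.

**Lemma 3** (Realization). *There is $c=c(d,\tau)>0$ with the following property. Let $f$ and $H$ have $C^2$ norms at most $c$ on $[-1,2]^d$. Then some game has objective $f+\mathrm{const}$, partial gradient $H$, and*
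$$\mathcal E(z)=\max_{z'\in[0,1]^d}\langle z'-z,H(z)\rangle.\tag{4}$$
*It satisfies Assumptions 1–5 with constants depending only on $d$ and $\tau$. One evaluation requires only the values of $f$ and $H$ at one known point.*

**Lemma 4** (Waves). *For $n\ge2$ and $\iota\in(0,1/4)$ there are smooth $1$-periodic functions $\Gamma:\mathbb R\to\mathbb R^n$ and $\sigma_0,\dots,\sigma_n:\mathbb R\to[0,1]$ such that, with $w=\Gamma'$:*

*(a) $\max_{i\ge1}\sigma_i\equiv1$, and $w_j\ge-1-\iota$ for all $j$. For $i\ge1$, $w_i\ge n-1-\iota$ wherever $\sigma_i>0$.*

*(b) $\sigma_0=1$ near $0$. If $\sigma_0(\varphi)>0$, then $w_j(\varphi)\ge8n-2$ and $w_j(\varphi+\frac12)\le n-1$ for all $j$.*

## B Proof of Main Results

The theorems rest on three propositions, which are proved in Appendix C.

**Proposition 1** (Stopping rule). *In the setting of Theorem 1, let $\lambda=(1-\gamma)\rho_{\min}\alpha^2\epsilon/(2B^2\sqrt d)$. If $T(g)\le\lambda\alpha/2$, then $\mathcal E\le\epsilon$ and $\|g\|\le\epsilon$.*

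For the second proposition, split $z=(x,t)\in[0,1]^m\times[0,1]^n$. Take smooth maps $W:\mathbb R^m\to\mathbb R$, $\psi:\mathbb R^m\to\mathbb R^n$ and $\ell:\mathbb R^m\to[0,1]^n$. Call them an *$\iota$-ratchet* if every $x$ with $\ell(x)\ne0$ lies in $[\frac18,\frac78]^m$ and has a unit vector $e$ for which, at $x$,
$$\partial_eW\le0,\qquad \partial_e\psi_j\ge-1-2\iota\ \text{ for all }j,\qquad \partial_e\psi_i\ge n-1-2\iota\ \text{ if }\ell_i>0.\tag{5}$$
The vector $e$ need not depend continuously on $x$.

Fix a smooth $\vartheta:\mathbb R^n\to[0,1]$ that equals $1$ for $\|t\|_\infty\le\iota/2$ and $0$ for $\|t\|_\infty\ge\iota$. With $\beta_i=(1+\iota)\ell_i(x)\vartheta(t)$, define
$$f=-W(x)-\sum_it_i\exp(-\psi_i(x)/\iota),\qquad H_x=c_0\nabla_xf,\qquad H_{t_i}=c_0(1-\beta_i)\,\partial_{t_i}f.\tag{6}$$

**Proposition 2** (Ratchet). *If $n>N$, there are $\iota\in(0,1/4)$ and $c_0>0$, depending only on $n,\eta_1,\eta_2$, such that (6) is aligned for every $\iota$-ratchet. Moreover, the quantity (4) satisfies*
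$$\mathcal E(x,t)\ge c\|t\|_1\ \text{ always},\qquad \mathcal E(x,t)\ge c\ \text{ if }\max_i\ell_i(x)=1.$$
*Here $c>0$ depends only on $n,\eta_1,\eta_2$ and a bound for $|\psi|$ on the cube.*

**Proposition 3** (Boundary maximizers). *Let $(f,H)$ be aligned, with $\nabla f$ Lipschitz and $H$ continuous. If some maximizer of $f$ has at most $N$ nonzero partial derivatives, then some maximizer satisfies (3).*

### B.1 Proof of Theorem 1

Take $\lambda$ from Proposition 1 and set $\upsilon=\lambda\alpha/20$. Let $L_g=\mathrm{poly}$ be a Lipschitz constant for both $g$ and $\lambda q$, and set $\zeta=\upsilon/L_g$.

Suppose all estimates are accurate. Then $|T(\hat g)-T(g)|\le2\upsilon$, so at termination $T(g)\le10\upsilon=\lambda\alpha/2$. Proposition 1 and Lemma 1 give both guarantees.

To count iterations, let $U=\Phi/\eta_1+\lambda R$. Let $e$ be the unit direction of a step, and let primes denote values at a point along that step. We have $\|g'-\hat g\|\le2\upsilon$ and $\lambda\|q'-q\|\le\upsilon$. By Lemma 1,
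$$\langle\nabla U',e\rangle\ge\langle g'+\lambda q',e\rangle-\kappa\|g'\|\ge T(\hat g)-5\upsilon\ge3\upsilon.$$
Each step therefore raises $U$ by at least $3\upsilon^2/L_g$. Since $R$ is maximal at $\omega=0$, the total rise is at most $1/(\eta_1(1-\gamma))$. Hence there are at most $\mathrm{poly}\cdot\upsilon^{-2}$ iterations. Lemma 2 and a union bound give $\widetilde O(\mathrm{poly}\cdot\upsilon^{-4})$ samples, and $\upsilon^{-1}\le\mathrm{poly}\cdot\alpha^{-3}\epsilon^{-1}$. ∎

### B.2 Proof of Theorem 2

Let $n=\lfloor N\rfloor+1$ and $m=d-n\ge2$. Distances in this proof are in $\ell_\infty$.

Write $[M]=\{1,\dots,M\}$. A *Brouwer function* is a map $F:[M]^m\to\{0,\pm e_1,\dots,\pm e_m\}$ such that $v+F(v)\in[M]^m$ for all $v$, and no two points at distance $1$ have opposite nonzero values. Every Brouwer function has a zero. We use the following result.

> **Chen and Teng [7, Theorem 2.2].** There is a constant $C$ such that, for all sufficiently large $M$, any randomized algorithm that finds a zero of every Brouwer function makes at least $(M/C^m)^{m-1}$ queries in expectation on some input.

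We turn $F$ into a ratchet, with $\iota$ from Proposition 2 and waves from Lemma 4. All constants below are independent of $F$ and $M$.

**Step 1: smooth signs.** Extend $F$ to $\mathbb Z^m$ as follows. For $v\notin[M]^m$, take the first $k$ with $v_k\notin[M]$. Set $F(v)=e_k$ if $v_k\le0$, and $F(v)=-e_k$ otherwise. Define subsets of $\mathbb Z^m$ by
$$S_k^+=\{F=e_k\}\cup\{v_k\le0\},\qquad S_k^-=\{F=-e_k\}\cup\{v_k>M\}.$$
These two sets are at distance at least $2$. Indeed, $v_k\le M-1$ on $S_k^+$ and $v_k\ge2$ on $S_k^-$, which handles every pair in which one point has $v_k\notin[M]$. All remaining pairs lie in $[M]^m$ and have opposite values.

Let $\chi_k^+$ be the indicator of $\{y\in\mathbb R^m:\operatorname{dist}(y,S_k^+)\le1\}$, convolved with a fixed mollifier supported in $[-\frac18,\frac18]^m$. Put $\chi_k^-=1-\chi_k^+$. These functions have uniformly bounded derivatives of each order, and
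$$\chi_k^\pm=1\quad\text{within distance }3/4\text{ of }S_k^\pm.\tag{7}$$

**Step 2: corrugation.** For a constant $K\ge4$, define the phases $\varphi_k^+=Ky_k$ and $\varphi_k^-=Ky_k+\frac12$, and set
$$\Psi(y)=\frac1K\sum_{k=1}^m\Big[\chi_k^+\,\Gamma(\varphi_k^+)-\chi_k^-\,\Gamma(\varphi_k^-)\Big].$$
Differentiating gives
$$\pm\partial_k\Psi=\chi_k^\pm\,w(\varphi_k^\pm)-\chi_k^\mp\,w(\varphi_k^\pm+\tfrac12)+O(1/K).\tag{8}$$
Fix $K$ so large that each entry of the error is at most $\iota$, and each $\chi_k^\pm$ varies by less than $1/6$ over distance $1/K$.

**Step 3: walls and cells.** The direction in (5) must change from place to place. We make the changes on thin walls, where (5) will hold whatever the value of $\ell$. Define the closed set
$$\mathcal Z=\{y:\ \varphi_k^\pm\in\mathbb Z\text{ and }\chi_k^\pm\ge\tfrac13\text{ for some }k\text{ and some sign}\}.$$
Call the components of its complement *cells*.

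Given $y\notin\mathcal Z$, choose for each $k$ a sign with $\chi_k^\pm(y)\ge\frac12$. Then $\varphi_k^\pm(y)\notin\mathbb Z$. The nearest hyperplanes $\varphi_k^\pm\in\mathbb Z$ enclose $y$ in a cube of side $1/K$, and the boundary of this cube lies in $\mathcal Z$. So every cell $C$ has diameter at most $1/4$. Obtain a lattice point $v(C)$ by rounding the lexicographically least point of $\overline C$. All of $C$ is within $3/4$ of $v(C)$.

Fix a smooth $\theta:\mathbb R\to[0,1]$ that is $0$ below $1/4$ and $1$ above $3/10$. Put
$$\xi=1-\prod_{k,\pm}\big(1-\sigma_0(\varphi_k^\pm)\,\theta(\chi_k^\pm)\big),$$
which equals $1$ on a neighborhood of $\mathcal Z$. For $i\in[n]$ define
$$\Lambda_i=\begin{cases}\xi+(1-\xi)\,\sigma_i(\varphi_k^\pm)&\text{on cells with }F(v(C))=\pm e_k,\\ \xi&\text{on }\mathcal Z\text{ and on cells with }F(v(C))=0.\end{cases}$$
All the formulas equal $1$ near $\mathcal Z$. Hence $\Lambda$ is smooth, with uniformly bounded first and second derivatives. By Lemma 4(a),
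$$\max_i\Lambda_i(y)<1\ \Longrightarrow\ y\text{ is within }3/4\text{ of a zero of }F.\tag{9}$$

**Step 4: the ratchet.** Let $h=1/(2M+2)$ and $x=\frac14\mathbf 1+hy$. Put $\psi(x)=h\Psi(y)$, so that $\nabla_x\psi=\nabla_y\Psi$. Let $\ell(x)$ be $\Lambda(y)$ times a fixed smooth cutoff that equals $1$ on $Q=[\frac3{16},\frac{13}{16}]^m$ and vanishes outside $[\frac18,\frac78]^m$.

Let $W=\sum_kW_0(x_k)$, where $W_0$ is smooth, convex and zero on $[\frac14,\frac34]$. Since $\psi$ and $\nabla\psi$ are uniformly bounded, we can fix $W_0$ so steep that, on the cube, $\partial_{x_k}f\ge1$ for $x_k<\frac3{16}$ and $\partial_{x_k}f\le-1$ for $x_k>\frac{13}{16}$.

We check (5) at a point where $\ell\neq0$.

- If $\xi>0$, some $k$ and sign have $\sigma_0(\varphi_k^\pm)>0$ and $\chi_k^\pm\ge\frac14$. Take $e=\pm e_k$. By (8) and Lemma 4(b), every entry of $\partial_e\psi$ is at least $\frac14(8n-2)-\frac34(n-1)-\iota\ge n$.
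- If $\xi=0$, the point lies in a cell with $F(v(C))=\pm e_k$. Take $e=\pm e_k$. Here $\chi_k^\pm=1$ by (7), so (8) and Lemma 4(a) give the conditions on $\psi$.

In both cases $\chi_k^\pm>0$. By (7), the plus sign forces $x_k<\frac34$ and the minus sign forces $x_k>\frac14$. Hence $\partial_eW\le0$.

Proposition 2 now shows that (6) is aligned. If $x\notin Q$, moving an offending coordinate inward by $1/2$ gives $\mathcal E\ge c_0/2$. For $x\in Q$ we use Proposition 2 and (9). We conclude that, for a constant $c_1>0$, the inequality $\mathcal E(x,t)<c_1$ places $y$ within $3/4$ of a zero of $F$.

**Step 5: counting queries.** The $j$-th derivatives of $\psi$ are $O(h^{1-j})$, and those of $\ell$ are $O(h^{-j})$. So $f$ and $H$ have $C^2$ norms $O(h^{-2})$ on $[-1,2]^d$. Multiply both by $c_2h^2$, for a small constant $c_2$, and apply Lemma 3. Choose the largest $M$ with $c_1c_2h^2>\epsilon$. Then $M=\Theta(\epsilon^{-1/2})$, and every $\epsilon$-equilibrium locates a zero of $F$.

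The values of $f$ and $H$ at $(x,t)$, including the identity of the cell containing $y$, depend only on $F$ within distance $2$ of $y$. An evaluation therefore costs at most $5^m$ queries to $F$. So does searching for a zero near the output. Restart a learner that uses $k$ evaluations until a zero is found. This takes at most $2\cdot5^m(k+1)$ queries in expectation, so
$$k=\Omega(M^{m-1})=\Omega\big(\epsilon^{-(d-\lfloor N\rfloor-2)/2}\big).$$
Note that $(x,t)=(\frac12\mathbf 1,0)$ maximizes $\Phi$ in all of these games.

**The converse.** Under Assumptions 1–2, the advantages $A(s,b)$ have Lipschitz gradients as functions of $z$. Estimate them by Lemma 2 on a grid of mesh $c\sqrt\epsilon$ and interpolate multilinearly. For small $c$, this approximates them uniformly within $(1-\gamma)\epsilon/2$ and uses $\widetilde O(\epsilon^{-d/2})$ evaluations. An equilibrium has $\max A=0$. So a minimizer of the largest interpolated advantage has $\max A\le(1-\gamma)\epsilon$, and (2) applies. ∎

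### B.3 Proof of Theorem 3

**Part 1.** Assumptions 1–2 make $\nabla f$ Lipschitz and $H$ continuous. By Proposition 3, we may assume that every maximizer has more than $N\ge d-2$ nonzero partial derivatives. The corresponding coordinates lie in $\{0,1\}$, so every maximizer lies on an edge of the cube.

Suppose a vertex is a maximizer. After relabeling actions, it is the origin. On the $i$-th edge there are points arbitrarily near the origin with $\partial_if\le0$. Only the $i$-th entries of $G$ and $g$ can be nonzero on that edge, so (1) gives $H_i\le0$ at these points. By continuity, the origin satisfies (3).

Otherwise, write an edge containing a maximizer as $\{(x,0):x\in[0,1]\}$, and call the other coordinates $t$. Let $J_0\subset(0,1)$ be a component of the set of maximizers on this edge. On $J_0$ we have $\partial_xf=0$, hence $H_x=0$ by (1), and all $\partial_{t_i}f<0$.

Suppose that no point of $J_0$ satisfies (3). Then there are $c>0$ and a closed interval $J\subset(0,1)$, with $J_0$ in its interior, on which $\max_iH_{t_i}>c$ and all $\partial_{t_i}f<0$. The vector with entries $\bar t_i(x)=(H_{t_i}(x,0)-c)_+$ is continuous and nonzero on $J$.

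For small $s>0$, consider the points $(x,s\bar t(x))$ with $x\in J$. There the $t$-coordinates contribute a strictly negative amount to $\langle G,g\rangle$. Since $\langle G,g\rangle\ge0$, the derivative $\partial_xf$ never vanishes at these points, so it has constant sign. Letting $s\to0$ along a sequence with a common sign shows that $f(\cdot,0)$ is monotone on $J$. The maximum then extends from $J_0$ to an endpoint of $J$, which contradicts the choice of $J_0$.

**Part 2.** Take $m=2$ and $n=d-2>N$. Use polar coordinates $(r,2\pi\varphi)$ about the center of the square. Set
$$W=R_0\Big(\frac{1-16r^2}{1+16r^2}\Big)^2,\qquad \psi=2\pi r\,\Gamma(\varphi)\ \text{ for }r\ge\tfrac18,\qquad \ell_i=\sigma_i(\varphi)\chi(r).$$
Here $\chi$ is a smooth $[0,1]$-valued function supported in $(\frac18,\frac38)$ with $\chi(\frac14)=1$. The map $\psi$ is cut off smoothly so that it vanishes near the center. The unit tangent $e$ gives $\partial_eW=0$ and $\partial_e\psi=w(\varphi)$, so this is a ratchet for every $R_0>0$.

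By Proposition 2, an equilibrium has $t=0$ and $r\ne\frac14$. At $t=0$ we have $H_x=-c_0\nabla W$. This points toward the center on the boundary of the square, and it vanishes only at $r=0$ and $r=\frac14$. The unique equilibrium is therefore the center with $t=0$, where $f=-R_0$. Meanwhile $\max f=0$ and $\min f\ge-R_0-C$, with $C$ independent of $R_0$. Take $R_0$ large, scale $(f,H)$ down, and apply Lemma 3. ∎

## C Proof of Propositions

### C.1 Proof of Proposition 1

Let $D=d(B-1)^2$, so that $\kappa\sqrt D=1-\alpha$. Note that $\|q\|^2\le dB(B-1)$. We first show that
$$g(s,b)\ge0\ \Longrightarrow\ \phi(b\mid s)\ge\alpha/(2B).\tag{10}$$

Suppose that $g(s,b)\ge0$ but $q(s,b)>1-\alpha/2$. Let $e$ be the unit vector along $e_{s,b}-B^{-1}\sum_{b'}e_{s,b'}$. Both $g$ and $q$ sum to zero over the actions of each state. Hence $\langle g,e\rangle\ge0$ and $\langle q,e\rangle=q(s,b)\sqrt{B/(B-1)}$. It follows that
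$$\|g+\lambda q\|\ge\lambda q(s,b),\qquad \theta:=\frac{\langle q,e\rangle}{\|q\|}\ge\frac{q(s,b)}{\sqrt D}>\kappa.$$
Splitting off the components along $e$ gives $\langle g,q\rangle\ge-\sqrt{1-\theta^2}\,\|g\|\|q\|$. Completing the square then gives $\|g+\lambda q\|\ge\theta\|g\|$. Therefore
$$T(g)\ge(1-\kappa/\theta)\,\|g+\lambda q\|\ge\lambda\big(q(s,b)-\kappa\sqrt D\big)>\lambda\alpha/2.$$
This contradiction proves (10).

Next,
$$\alpha\|g\|\le(1-\kappa)\|g\|\le T(g)+\lambda\|q\|\le\lambda B\sqrt d,$$
so $\|g\|\le\epsilon$. By (2) and (10), every positive advantage is at most $2B\|g\|/(\alpha\rho_{\min})\le(1-\gamma)\epsilon$. Thus $\mathcal E\le\epsilon$. ∎

### C.2 Proof of Proposition 2

Write $u_i=t_i\exp(-\psi_i/\iota)$ and $I=\{i:\ell_i(x)>0\}$. Then $G_{t_i}=-(1-t_i)u_i$. If $I\ne\emptyset$, (5) gives
$$\iota\,\partial_ef\ge(n-1-2\iota)\sum_{i\in I}u_i-(1+2\iota)\sum_{j\notin I}u_j.\tag{11}$$

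**Alignment.** Consider a point with $\beta\ne0$, so that $I\neq\emptyset$ and all $t_j<\iota$. Let $X$, $Y$ and $Z$ be the norms of $(G_{t_i})_{i\in I}$, $(G_{t_j})_{j\notin I}$ and $G_x$. Since $x_k(1-x_k)>1/10$, we have $\partial_ef\le10Z$. So (11) yields
$$(n-1-2\iota)X\le\frac{1+2\iota}{1-\iota}\sqrt{n-1}\,Y+10\iota Z.$$
By Cauchy–Schwarz, $X^2\le\big(\frac1{n-1}+O(\iota)\big)(Y^2+Z^2)$. Equivalently, $X^2\le\big(\frac1n+O(\iota)\big)\|G\|^2$.

Put $\tilde g=g/c_0$. For some $\alpha_0=1-1/n-O(\iota)$ that depends only on $n$ and $\iota$, we get
$$\langle G,\tilde g\rangle=\|G\|^2-\sum_i\beta_iG_{t_i}^2\ge\alpha_0\|G\|^2,$$
$$\|\tilde g\|^2-\langle G,\tilde g\rangle=\sum_i\beta_i(\beta_i-1)G_{t_i}^2\le2\iota\|G\|^2.$$
Both bounds hold trivially where $\beta=0$.

Choose $c_0=1/(\alpha_0\eta_1)$. The first inequality of (1) follows. The second follows provided that $(1+2\iota/\alpha_0)/\alpha_0\le\eta_1\eta_2$. As $\iota\to0$, the left side tends to $n/(n-1)$, which is less than $N/(N-1)=\eta_1\eta_2$. So any sufficiently small $\iota$ works.

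**Exploitability.** In (4), lowering every $t_j$ with $j\notin I$ to zero gives $\sum_{j\notin I}u_j\le\mathcal E/c_0$. If $I\ne\emptyset$, moving $x$ by $e/8$ stays in the cube and gives $\partial_ef\le8\mathcal E/c_0$. With (11), these bounds give $\sum_iu_i=O(\mathcal E)$, and hence $\mathcal E\ge c\|t\|_1$.

Now let $\ell_i(x)=1$. If $\|t\|_\infty>\iota/2$, the previous bound suffices. Otherwise $\beta_i=1+\iota$, and raising $t_i$ to $1$ gains at least $\frac12c_0\iota\exp(-\psi_i/\iota)$. ∎

### C.3 Proof of Proposition 3

Normalize $\max f=0$. For a maximizer $z$, let $I(z)=\{i:\partial_if(z)\ne0\}$. These coordinates of $z$ lie in $\{0,1\}$, and their derivatives point outward. Choose such a set $I$ of least size $k$, so that $k\le N$.

By minimality, the set $\mathcal M$ of maximizers with $I(z)=I$ equals the set of maximizers with $\partial_jf=0$ for all $j\notin I$. It is therefore compact. Let $\mathcal N$ be a compact neighborhood of $\mathcal M$ in the cube on which $\partial_if\ne0$ for all $i\in I$.

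Fix $\iota\in(0,1)$, and let $z^\lambda$ maximize over $\mathcal N$ the function
$$U_\lambda=f+\lambda\sum_{i\in I}\log\frac{p_i}\lambda+\iota\lambda\sum_{j\notin I}\log\frac{p_j}{p_j+\sqrt\lambda}.$$
Take a point of $\mathcal M$, move its $I$-coordinates inward by $\lambda$, and clip the others to $[\sqrt\lambda,1-\sqrt\lambda]$. Since $\nabla f$ is Lipschitz, this point shows that $U_\lambda(z^\lambda)\ge-O(\lambda)$. In particular $f(z^\lambda)\to0$ as $\lambda\to0$. Along a subsequence, $z^\lambda$ converges to a maximizer $z^*\in\mathcal N$, and $I(z^*)\supseteq I$.

Near $z^*$ we have $f\le-c\sum_{i\in I(z^*)}p_i$ for some $c>0$, as is seen by moving those coordinates to the boundary. We also have
$$\sup_{p>0}\big(-cp+\lambda\log(p/\lambda)\big)=O(\lambda),\qquad \log\frac p{p+\sqrt\lambda}\le\log\frac p\lambda+\frac12\log\lambda.$$
An index in $I(z^*)\setminus I$ would thus give $U_\lambda(z^\lambda)\le O(\lambda)+\frac\iota2\lambda\log\lambda$, contrary to the lower bound. So $z^*\in\mathcal M$, and $z^\lambda$ is eventually an interior critical point of $U_\lambda$. At that point,
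$$G_i=-\lambda(1-2z_i)\quad(i\in I),\qquad G_j=-\iota\lambda(1-2z_j)\frac{\sqrt\lambda}{p_j+\sqrt\lambda}\quad(j\notin I).$$
In particular $\|G\|\le\lambda\sqrt{k+d\iota^2}$.

For $j\notin I$ we have $p_j/\lambda\to\infty$. Otherwise $|\partial_jf|=|G_j|/p_j$ would stay bounded away from zero along a subsequence, although $\partial_jf(z^*)=0$. Hence $|H_j|\le\eta_2\|G\|/p_j\to0$, and $H_j(z^*)=0$.

For $i\in I$ we have $|G_i|/\lambda\to1$. Lemma 1 gives $g_i/G_i\ge\eta_2(1-\kappa\|G\|/|G_i|)$, so
$$\frac{H_i(z^*)}{\partial_if(z^*)}\ge\eta_2\Big(1-\sqrt{(k+d\iota^2)/N}\Big).$$
Finally let $\iota\to0$ and use the compactness of $\mathcal M$. We obtain a maximizer with $H_j=0$ for $j\notin I$ and $H_i/\partial_if\ge0$ for $i\in I$. It satisfies (3). ∎

## D Proof of Lemmas

### D.1 Proof of Lemma 1

By (1),
$$\|G-\eta_1g\|^2\le\eta_1^2\|g\|^2-\eta_1\langle G,g\rangle\le\eta_1^2\Big(1-\frac1{\eta_1\eta_2}\Big)\|g\|^2=\kappa^2\eta_1^2\|g\|^2.$$
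The second bound is symmetric. The last two follow from (1) and Cauchy–Schwarz. ∎

### D.2 Proof of Lemma 2

The quantities $g$ and $A$ are sums of products of policy entries, kernel entries, rewards and resolvents $(I-\gamma P)^{-1}$. They are therefore $\mathrm{poly}$-Lipschitz in the policy, the kernel and the rewards. Assumptions 1–2 then give the Lipschitz claim.

At a given $\mu$, Hoeffding's inequality shows that $\widetilde O(\mathrm{poly}\cdot\upsilon_1^{-2}\log(1/p))$ samples estimate every row of the kernel within $\upsilon_1$ in $\ell_1$. The soft Bellman operator is a $\gamma$-contraction, so the follower's optimal $Q$-function is then known within $\mathrm{poly}\cdot\upsilon_1$. The same holds for $\pi^\star=\operatorname{softmax}(Q/\tau)$, and for the resulting state transition matrix $P$.

Let $\hat\nu$ be any stationary law of the estimate $\hat P$, and let $\nu$ be that of $P$. Then
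$$\hat\nu-\nu=\sum_{j\ge0}\hat\nu(\hat P-P)P^j.$$
The row vector $\hat\nu(\hat P-P)$ sums to zero, so Assumption 5 bounds this series by $\mathrm{poly}\cdot\upsilon_1$.

We can thus evaluate the contraction of Assumption 4 with error $\mathrm{poly}\cdot\upsilon_1$. Iterating it $O(\log(1/\upsilon_1)/(1-\delta))$ times finds $\mu^\star(\phi)$ within $\mathrm{poly}\cdot\upsilon_1$. One more batch estimates the leader's MDP, and hence $g$ and $A$. Take $\upsilon_1=\upsilon/\mathrm{poly}$ and a union bound over the batches. A single evaluation can replace each batch. ∎

### D.3 Proof of Lemma 3

Let $\mathcal S_l=[d]$, $\mathcal S_f=[d]\times\{0,1\}$ and $\mathcal A=\mathcal B=\{0,1\}$, with $\rho$ uniform. The leader's next state is uniform. Independently, the follower's next state is $(s_l,a)$ with probability $1/2$ and is uniform otherwise. The follower earns $r_f=\mathbf 1\{a=b\}$.

The follower's action does not affect its future rewards. Writing $\mu_f$ for the marginal of $\mu$ on $\mathcal S_f$, we therefore have
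$$\pi^\star(1\mid s_l=s)=\frac1{1+e^{(1-2z_s)/\tau}},\qquad \mu_f^\star(s,1)=\frac1{4d}+\frac{\pi^\star(1\mid s_l=s)}{2d}.$$
This gives Assumption 2. Assumption 3 is clear. Assumption 4 holds because its map is constant. Assumption 5 holds with $C_0=1$ and $C_1=1/2$, because the whole state is reset uniformly with probability $1/2$.

The quantity $\mu_f^\star(s,1)$ is a smooth function of $z_s\in[0,1]$ with positive derivative. Extend its inverse to a smooth map $\mathbb R\to[-1,2]$. Applying this map to each $\mu_f(s,1)$ defines a smooth $z(\mu)\in[-1,2]^d$ with $z(\mu^\star(z))=z$. Set
$$r_l(s,b,\mu)=\tfrac12+(1-\gamma)\big[f(z)+d\,(b-z_s)H_s(z)\big],\qquad z=z(\mu).$$
For small $c$, this reward lies in $[0,1]$ and satisfies Assumption 1 with $L_r=1$. The leader's state is always uniform, so
$$J_l(z',\mu)=\frac1{2(1-\gamma)}+f(z(\mu))+\big\langle z'-z(\mu),\,H(z(\mu))\big\rangle.$$
The formulas for the objective, the partial gradient and $\mathcal E$ follow. Only $r_l$ depends on $(f,H)$, and only through their values at $z(\mu)$. ∎

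### D.4 Proof of Lemma 4

Work on $\mathbb R/\mathbb Z$ with smooth $[0,1]$-valued bumps. For $i\ge1$, take $\sigma_i=1$ on $[\frac{i-1}n,\frac in]$. Take $\sigma_0=1$ near $0$. For $0\le i\le n$, let $\tilde\sigma_i=1$ on the support of $\sigma_i$. Choose the supports tightly enough that $\tilde\sigma_0$ is supported in $(-\frac14,\frac14)$ and
$$c_i:=\int(n\tilde\sigma_i+8n\tilde\sigma_0)\in[1,1+\iota]\qquad(i\ge1).$$
Then $w_i=n\tilde\sigma_i+8n\tilde\sigma_0-c_i$ satisfies (a) and (b). It has mean zero, so it has a periodic primitive $\Gamma_i$. ∎
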